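# Hidden Markov Random Fields: The Number of Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov random field on $\mathbb Z^d$ is obtained by applying a function, site by site, to a finite-state nearest-neighbor Gibbs field. Künsch, Geman and Kehagias proved that such fields are weakly dense among finite-state stationary fields. We determine how many hidden states this takes. Let $d\ge2$, $M\ge 2$ and $0<\epsilon\le 1/4$. The least number $N$ of states with which every $M$-valued stationary field can be matched on a cube of side $n$, within $\epsilon$ in total variation, satisfies
$$\log N\asymp \min\{n/\epsilon,\;n^d\}\,\log M,$$
with constants depending only on $d$. At fixed accuracy the exponent is therefore proportional to the side of the cube, not its volume. The upper bound holds for all stationary Gibbs measures of the hidden potential at once, and the exponent $n/\epsilon$ is attained by a family with three real parameters. The size and precision of the couplings are unrestricted.

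## 1 Introduction

Let $X=\{X_t\}$ be a stationary nearest-neighbor Gibbs field on $\mathbb Z^d$ with $N$ states, and let $f$ map these states into a set $E$ of $M$ observable values. The field $Y_t=f(X_t)$ is a *hidden Markov random field*. Künsch, Geman and Kehagias [13, Theorem 2.2.1] showed that, when $N$ is unrestricted, every stationary $E$-valued field is a weak limit of such fields. Their theorem does not say how large $N$ must be. Three examples suggest different answers.

**Example: Block Coding.** To reproduce a law on a cube of side $n$, let $X_t$ record the whole pattern in a cube placed at $t$, and penalize neighbors whose records disagree. This is the method of [13], and it uses at least $M^{n^d}$ states. A nearest-neighbor potential has about $dN^2$ parameters, while a law on the cube has about $M^{n^d}$. So the exponent $n^d$ looks unavoidable.

**Example: Periodic Textures.** Forcing period $L$ along each axis is much cheaper. It is enough for $X_t$ to record the $d$ segments of length $L$ that start at $t$, which takes $M^{O(L)}$ states. But there are $M^{L^d}$ textures with this period, and these constraints do not distinguish among them.

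**Example: Random Wallpaper.** Take a periodic pattern with a very large period and independent random entries. A cube of side $m$ in this pattern holds on the order of $m^d$ bits. In a hidden field, only $O(m^{d-1}\log N)$ bits enter the cube through its boundary. If pieces of side $m$ must be reproduced, one expects $\log N$ to be at least of order $m$.

How many states, then, are needed to match every stationary field within $\epsilon$ on a cube of side $n$? For $d\geq 2$ and $\epsilon\le1/4$, we show that $\log N$ is of order $\min\{n/\epsilon,n^d\}\log M$. The parameter count in the first example is misleading unless $\epsilon$ is of order $n^{1-d}$ or smaller. In the plane, for instance, binary fields can be matched to a fixed accuracy with $2^{O(n)}$ states, whereas block coding uses $2^{n^2}$.

The upper bounds are in §2. They strengthen the density theorem in two further ways. The approximation holds for *every* stationary Gibbs measure of the chosen potential, so no phase has to be selected. And for the bound $n/\epsilon$, the alphabet, the hiding function and three interactions are fixed in advance; only three coupling constants depend on the target. The mechanism is a system of local rules whose ground states print the digits of a ratio of two couplings. The matching lower bound, in §3, makes the third example rigorous for arbitrary real potentials.

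These are results about representation. The potentials are at very low temperature, and we give no bound on the couplings. We make no claim about approximation in entropy, or about uniqueness of the Gibbs measure.

**Related Work.** Block recoding and the softening of hard constraints are taken from [13]. Younes [18] represents Gibbs fields by synchronous fields. In one dimension, Ornstein and Weiss [14] treat a stronger distance, and Finesso, Grassi and Spreij [5] study fitting with a prescribed number of states.

The closest quantitative result we know is due to Huang [9]. Two-dimensional quantum states that satisfy a Rényi area law have local approximations of accuracy $\delta$ by tensor networks of bond dimension $e^{O(1/\delta)}$. There the tensors may vary from site to site. Here the model is homogeneous, and no area law is assumed of the target.

Wang and Navascués [17] approximate stationary marginals by randomly shifted block tilings, a device we also use. They also show that the set of nearest-neighbor marginals can have a curved boundary. Our arithmetic with densities and bounded carries is Kari's [10]; related tiles with horizontal and vertical stripes appear in [11]. Using one lattice direction to control a sequence written in another goes back to the simulation theorems [8, 4, 1]. Kohler and Cubitt [12] construct a homogeneous one-parameter model that simulates finite spin systems as the lattice size varies. Gayral, Sablik and Taati [6] realize prescribed sets of ground states up to an affine encoding. These works do not address the state count considered here.

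The lower bound combines the boundary-information argument familiar from tilings [3, 2] with Shtarkov's sum of maximized likelihoods [16]. We have not found the $n/\epsilon$ upper bound, or the matching lower bound, in the literature.

## 2 Approximation

### 2.1 Notation and Preliminaries

Let $S=\mathbb Z^d$, with unit vectors $e_1,\dots,e_d$. Put $\Lambda_n=\{0,\dots,n-1\}^d$ and $E=\{0,\dots,M-1\}$, where $M\ge2$. For a finite set $A$, let $\mathcal M_s(A)$ be the compact metrizable space of stationary probability measures on $A^S$, with the weak topology. If $f:A\to E$ and $X$ has law $\nu$, then $f\nu$ denotes the law of $\{f(X_t)\}$. We write
$$\|\mu-\mu'\|_n=\max_{F\subset E^{\Lambda_n}}|\mu(y_{\Lambda_n}\in F)-\mu'(y_{\Lambda_n}\in F)| .$$
These distances are nondecreasing in $n$ and generate the topology of $\mathcal M_s(E)$.

A *nearest-neighbor potential* $\Phi$ on $A$ consists of functions $\Phi_0:A\to\mathbb R$ and $\Phi_j:A^2\to\mathbb R$, $1\le j\le d$. Let $\Lambda\subset S$ be finite, with outer boundary $\partial\Lambda$. For $x\in A^\Lambda$ and $\eta\in A^{\partial\Lambda}$, let $z$ be the combined configuration, and define the probability
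$$\gamma_\Phi(x\mid\eta)=\frac1{Z_\Phi(\eta)}\exp\Big\{-\sum_{t\in\Lambda}\Phi_0(z_t)-\sum_{j=1}^d\ \sum_{t:\,\{t,t+e_j\}\cap\Lambda\ne\emptyset}\Phi_j(z_t,z_{t+e_j})\Big\}.\tag{1}$$
The set $\mathcal G_s(\Phi)$ of stationary measures with these conditional distributions is nonempty.

Let $\langle\Phi,\nu\rangle=\mathbb E_\nu[\Phi_0(X_0)+\sum_j\Phi_j(X_0,X_{e_j})]$. By the variational principle [7, Theorem 15.39], each member of $\mathcal G_s(\Phi)$ minimizes $\langle\Phi,\nu\rangle-h(\nu)$ over $\mathcal M_s(A)$, where $h(\nu)\in[0,\log|A|]$ is the entropy per site. Consequently, for $\beta>0$,
$$\langle\Phi,\nu\rangle\le\min_{\nu'\in\mathcal M_s(A)}\langle\Phi,\nu'\rangle+\beta^{-1}\log|A|\qquad\text{for all }\nu\in\mathcal G_s(\beta\Phi).\tag{2}$$

### 2.2 Statement of Result

Let $N_{\rm some}(n,\epsilon)$ be the least $N$ with the following property. For every $\mu\in\mathcal M_s(E)$ there are a set $A$ with $|A|\le N$, a map $f:A\to E$ and a nearest-neighbor potential $\Phi$ such that $\|f\nu-\mu\|_n\le\epsilon$ for *some* $\nu\in\mathcal G_s(\Phi)$. Define $N_{\rm all}(n,\epsilon)$ in the same way, requiring the inequality for *all* $\nu\in\mathcal G_s(\Phi)$. Put
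$$\kappa=\min\{n/\epsilon,\ n^d\}.$$

**Theorem 2.2.1** *For each $d\ge2$ there is $c_d>0$ such that, for all $M\ge2$, $n\ge1$ and $0<\epsilon\le1/4$,*
$$M^{c_d\kappa}\le N_{\rm some}(n,\epsilon)\le N_{\rm all}(n,\epsilon)\le M^{36d^2\kappa}.$$

The lower bound is Theorem 3.1.1. The upper bound follows from the next two theorems, taking $L=\lceil dn/\epsilon\rceil$ in the first.

**Theorem 2.2.2** *Let $d\ge2$ and $L\ge1$. There are a set $A$ with $|A|\le M^{18dL}$, a map $f:A\to E$ and nearest-neighbor potentials $\Psi^1,\Psi^2,\Psi^3$ with the following property. For every $\mu\in\mathcal M_s(E)$ there are real numbers $\beta_1,\beta_2,\beta_3$ such that*
$$\|f\nu-\mu\|_n\le dn/L\qquad\text{for all }n\ge1\text{ and all }\nu\in\mathcal G_s(\beta_1\Psi^1+\beta_2\Psi^2+\beta_3\Psi^3).$$

**Theorem 2.2.3** *Let $d\ge2$ and $n\ge1$. There are a set $A$ with $|A|\le M^{7(d+2)n^d}$ and a map $f:A\to E$ with the following property. For every $\mu\in\mathcal M_s(E)$ and every $\epsilon>0$, some nearest-neighbor potential $\Phi$ satisfies $\|f\nu-\mu\|_n\le\epsilon$ for all $\nu\in\mathcal G_s(\Phi)$.*

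**Remarks.**

1. Letting $L\to\infty$ in Theorem 2.2.2 recovers the density theorem of [13] for $d\ge2$.

2. Let $\Delta(n,N)$ be the supremum over $\mu$ of the infimum of $\|f\nu-\mu\|_n$ over models with at most $N\ge2$ states. As long as $\log_MN<c_dn^d$, the theorems give
$$\Delta(n,N)\asymp\min\{1,\ n/\log_MN\}.$$
Once $\log_MN\ge7(d+2)n^d$, they give $\Delta(n,N)=0$.

3. For $N_{\rm some}$ alone, an exponent of order $n^d$ is what block coding and a maximum-entropy argument lead one to expect. The point of Theorem 2.2.3 is that all stationary phases are controlled, with an alphabet that does not depend on $\epsilon$.

### 2.3 Proof

There are three steps. We reduce the problem to one about ground states under hard constraints. We then give constraints whose ground states display any prescribed nonconstant periodic word. Finally, we wind that word around the lattice so that it has the statistics of $\mu$.

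For the first step, let $B$ be a finite set, and let $\Gamma\subset S$ be finite, connected under nearest-neighbor adjacency, and contain $0$. Given a set $A\subset B^\Gamma$ of allowed patterns, put
$$\Omega=\{\xi\in B^S:\ (\xi_{t+s})_{s\in\Gamma}\in A\text{ for all }t\}.$$
Assume that the set $\mathcal K_0$ of stationary measures on $\Omega$ is nonempty. Given $H_1,H_2:B\to\mathbb R$, let $\mathcal K_i$ be the set of minimizers of $\mathbb E H_i(\xi_0)$ in $\mathcal K_{i-1}$, for $i=1,2$.

We use $A$ as the hidden alphabet, and define $\pi:A\to B$ by $\pi(z)=z(0)$. Let $\Psi$ be the potential with $\Psi_0=0$ and
$$\Psi_j(z,z')=\mathbf 1\{z(s+e_j)\ne z'(s)\text{ for some }s\text{ with }s,\,s+e_j\in\Gamma\}.$$
We regard $H_i\circ\pi$ as a one-site potential.

**Proposition 2.3.1** *If $U\subset\mathcal M_s(B)$ is open and contains $\mathcal K_2$, there are $\lambda_0,\lambda_1,\lambda_2>0$ such that $\pi\nu\in U$ for every $\nu\in\mathcal G_s(\lambda_0\Psi+\lambda_1H_1\circ\pi+\lambda_2H_2\circ\pi)$.*

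**Proof of Proposition 2.3.1.** Suppose that $z\in A^S$ has $\Psi_j(z_t,z_{t+e_j})=0$ for all $t$ and $j$. For each $t$, the value $z_{t-s}(s)$ does not change when $s$ moves to a neighbor in $\Gamma$. By connectedness, it equals $z_t(0)$. Thus $\pi$ identifies these configurations with $\Omega$, and identifies the minimizers of $\langle\Psi,\cdot\rangle$ with $\mathcal K_0$.

We use the following fact. Let $F,G$ be continuous functions on a compact metric space, and let an open set $O$ contain the minimizers of $G$ among the minimizers of $F$. Then all minimizers of $\lambda F+G$ lie in $O$ when $\lambda$ is large. To see this, let $\nu_\lambda$ minimize $\lambda F+G$. Then $F(\nu_\lambda)\to\min F$, and $G(\nu_\lambda)\le G(\nu')$ for every minimizer $\nu'$ of $F$. So every limit point of $\nu_\lambda$ lies in $O$.

Apply this first to $H_1$ and $H_2$ on $\mathcal K_0$. Apply it again, on $\mathcal M_s(A)$, to $\Psi$ and the resulting combination. We obtain a positive combination $\Phi$ of the three potentials such that all minimizers of $\langle\Phi,\cdot\rangle$ lie in the open set $O=\{\nu:\pi\nu\in U\}$. By compactness, $O$ also contains every measure whose energy is close enough to the minimum. By (2), $\mathcal G_s(\beta\Phi)\subset O$ for large $\beta$. q.e.d.

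We now define the constraints. Fix $d\ge2$ and integers $q\ge2$ and $L\ge0$. Set
$$g_j=e_{j+1}-Le_j\quad(1\le j<d),\qquad g=g_{d-1},\qquad \ell(t)=t_1+Lt_2+\dots+L^{d-1}t_d .$$
The vectors $e_1,g_1,\dots,g_{d-1}$ form a basis of $\mathbb Z^d$. In this basis, the coefficient of $e_1$ in $t$ is $\ell(t)$, and the coefficient of $g$ is $t_d$.

Let $D=\{0,\dots,q-1\}$. Let $B_q$ be the set of tuples $(a,r,b,c,u,v)$ with $a,r\in D$ and $b,c,u,v\in\{0,1\}$, so that $|B_q|=16q^2$. Let $\Omega_{q,L}\subset B_q^S$ be defined by the following rules, imposed at every $t$.

- **(R1)** $a_{t+g_j}=a_t$ and $v_{t+g_j}=v_t$ for $j\le d-1$. Also $u_{t+e_1}=u_t$, and $u_{t+g_j}=u_t$ for $j\le d-2$.
- **(R2)** $c_{t+e_1+g}-c_t=v_t-u_t$.
- **(R3)** If $v_t=1$, then $b_t=u_t$.
- **(R4)** If $v_{t+e_1}=0$, then $r_t+a_t+b_{t+e_1}=r_{t+g}+qb_t$.

By (R1), $a$ and $v$ depend only on $\ell(t)$, and $u$ depends only on $t_d$. Thus $u$ and $v$ mark two crossing families of layers, and (R2) gives them equal densities. Rule (R4) is addition in base $q$, with register $r$ and carry $b$.

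The rules at $t=0$ involve only sites of the connected set
$$\Gamma_L=\{0,\,e_1,\,e_1+g\}\cup\bigcup_{j<d}\big(\{-ie_j:1\le i\le L\}\cup\{g_j\}\big),\qquad |\Gamma_L|\le3+(d-1)(L+1).$$
The saving in states comes from the fact that $|\Gamma_L|$ is linear in $L$.

For a periodic word $w\in D^{\mathbb Z}$, let $\rho_w\in\mathcal M_s(D)$ be the law of $\{w_{T+\ell(t)}\}_{t\in S}$, where $T$ is uniform over a period. Define $H^\theta=uv-2\theta u$, a function on $B_q$.

**Proposition 2.3.2** *The set $\Omega_{q,L}$ carries a stationary measure. Let $w$ be periodic and nonconstant, and let $U$ be a neighborhood of $\rho_w$. Then there is $\theta\in(0,1)$ such that the law of $a$ lies in $U$ under every stationary measure on $\Omega_{q,L}$ that minimizes $\mathbb E H^\theta$.*

We first derive the two theorems, and prove this proposition at the end of the section.

**Proof of Theorem 2.2.2.** Take $q=M$. Let $A$ be the set of patterns on $\Gamma_L$ that obey the rules at $t=0$, and let $f$ read the component $a$ at the origin. Since $16M^2\le M^6$ and $|\Gamma_L|\le3dL$, we have $|A|\le M^{18dL}$. The three potentials are $\Psi$, $(uv)\circ\pi$ and $u\circ\pi$. None of these objects depends on $\mu$.

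Given $\mu$, choose patterns $\omega^0,\dots,\omega^{K-1}\in E^{\Lambda_L}$ whose empirical distribution is within $1/L$, in total variation, of the marginal of $\mu$. By taking $K$ large, we can include the all-zero and all-one patterns in the list. The map $\ell$ is a bijection from $\Lambda_L$ onto $\{0,\dots,L^d-1\}$. So we can define a nonconstant word of period $KL^d$ by
$$w_{kL^d+\ell(s)}=\omega^k_s\qquad(0\le k<K,\ s\in\Lambda_L).$$

Let $n\le L$, and write the uniform shift as $T=kL^d+\ell(s)$. Then $k$ and $s$ are independent and uniform. With probability at least $1-d(n-1)/L$, we have $s+\Lambda_n\subset\Lambda_L$. For such an $s$,
$$w_{T+\ell(t)}=\omega^k_{s+t}\qquad(t\in\Lambda_n).$$
By stationarity of $\mu$, the law of this pattern given $s$ is within $1/L$ of the $\Lambda_n$-marginal of $\mu$. Hence
$$\|\rho_w-\mu\|_n\le \frac{d(n-1)+1}{L}.$$

Apply Proposition 2.3.2 to the neighborhood $\{\rho:\|\rho-\rho_w\|_L<1/L\}$. Then apply Proposition 2.3.1 with $H_1=H^\theta$ and $H_2=0$. This gives a linear combination of our three potentials for which every stationary Gibbs measure satisfies $\|f\nu-\rho_w\|_L<1/L$. Therefore
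$$\|f\nu-\mu\|_n\le\frac{d(n-1)+2}L\le\frac{dn}L\qquad(n\le L).$$
For $n>L$ the bound is trivial. q.e.d.

**Proof of Theorem 2.2.3.** Take $L=0$ and $q=M^{n^d}$, so that $\Gamma_0=\{0,e_1,\dots,e_d,e_1+e_d\}$. Let $B=B_q\times E^{\Lambda_n}$, and write configurations as $(\xi,\zeta)$. Impose (R1)–(R4) on $\xi$, and require $\zeta_t(s+e_j)=\zeta_{t+e_j}(s)$ whenever both sides are defined. The second requirement says that $\zeta_t=(y_{t+s})_{s\in\Lambda_n}$ for the field $y_t=\zeta_t(0)$.

All these rules are supported on $\Gamma_0$. The hidden alphabet of Proposition 2.3.1 therefore has at most $(16q^3)^{d+2}\le M^{7(d+2)n^d}$ elements. Let $f$ read $y$ at the origin.

Let $\mathcal C$ be the set of $\Lambda_n$-marginals of members of $\mathcal M_s(E)$. It is compact and convex, of dimension at most $q-1$. By Straszewicz's theorem, the exposed points of such a set are dense among its extreme points [15, Theorem 18.6]. Together with Carathéodory's theorem, this gives exposed points $p_0,\dots,p_{q-1}$, not necessarily distinct, and positive rational weights $\alpha_i$ summing to one, such that $\sum_i\alpha_ip_i$ is within $\epsilon/2$ of the marginal of $\mu$. Choose $\phi_i:E^{\Lambda_n}\to\mathbb R$ such that
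$$\textstyle\int\phi_i\,dp\ge0\quad\text{for }p\in\mathcal C,\qquad\text{with equality exactly when }p=p_i.\tag{3}$$

Let $R$ tend to infinity through multiples of a common denominator of the $\alpha_i$. Let $w^R$ be the periodic word with successive runs of the letters $i=0,\dots,q-1$, of lengths $R\alpha_i$. Then $\rho_{w^R}$ converges to the law $\rho$ under which $a$ is the constant field $i$ with probability $\alpha_i$. By Proposition 2.3.2, we can choose $\theta_R$ so that the law of $a$ tends to $\rho$, uniformly over the minimizers of $\mathbb E H^{\theta_R}$.

Take $H_1=H^{\theta_R}$ and $H_2=\phi_a(\zeta)$, and denote the corresponding sets of minimizers by $\mathcal K_1^R$ and $\mathcal K_2^R$. We claim that, for large $R$, every member of $\mathcal K^R_2$ gives $y$ a law at distance less than $\epsilon$ from $\mu$ on $\Lambda_n$. Proposition 2.3.1 then finishes the proof.

Suppose instead that measures $\nu_R\in\mathcal K_2^R$ violate this along a sequence. We construct a competitor. Give $\xi$ the same law as under $\nu_R$. Independently of $\xi$, take independent stationary fields $y^{(i)}$ with marginals $p_i$, and set $y_t=y_t^{(a_t)}$. The joint law belongs to $\mathcal K_1^R$. On the event that $a$ is constant on $\Lambda_n$, the conditional mean of $H_2$ given $\xi$ is zero, by (3). The probability of this event tends to one. Since $\nu_R$ minimizes $\mathbb EH_2$ in $\mathcal K_1^R$,
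$$\limsup_R\mathbb E_{\nu_R}H_2\le0.$$

Pass to a weak limit of the laws of $(a,y)$. In the limit, $a$ has law $\rho$. The event $a\equiv i$ is shift-invariant, so conditionally on it $y$ is stationary, with some marginal $p_i'\in\mathcal C$. We have $\sum_i\alpha_i\int\phi_i\,dp_i'\le0$, and so $p'_i=p_i$ for every $i$, by (3). The limiting marginal of $y$ is thus $\sum_i\alpha_ip_i$, which is within $\epsilon/2$ of that of $\mu$. This is a contradiction. q.e.d.

Only Proposition 2.3.2 is left. Its proof rests on the following lemma, in which $\{x\}$ denotes the fractional part of $x$.

**Lemma 2.3.1** *Let $\theta\in(0,1)$ be rational. The minimum of $\mathbb EH^\theta$ over stationary measures on $\Omega_{q,L}$ is $-\theta^2$. An ergodic measure attains it if and only if $\mathbb Eu_0=\theta$. In that case $\mathbb Ev_0=\theta$, and almost surely*
$$\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}u_{t+jg}=\theta\qquad\text{for all }t.\tag{4}$$

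**Proof of Lemma 2.3.1.** Consider an ergodic measure, and put $\tau=\mathbb Eu_0$. Taking expectations in (R2) gives $\mathbb Ev_0=\tau$. The limit in (4) exists by the ergodic theorem. It is invariant under translation by $g$ and, by (R1), under the other basis vectors. So it equals $\tau$ almost surely.

By stationarity and (R1), $\mathbb E[u_0v_0]=\mathbb E[u_{jg}v_0]$ for every $j$. Averaging over $j$ gives $\mathbb E[u_0v_0]=\tau^2$. Therefore
$$\mathbb EH^\theta=(\tau-\theta)^2-\theta^2.$$
By ergodic decomposition, it remains only to construct an ergodic measure with $\tau=\theta$.

For $0\le x<1$, put $\sigma_x(j)=\lfloor x(j+1)\rfloor-\lfloor xj\rfloor\in\{0,1\}$. Call $i\in\mathbb Z$ a mark if $\sigma_\theta(i)=1$. Let $k(i)$ be the distance from $i$ to the last mark at or before $i$, and put $x_i=\{q^{k(i)}\theta\}$. At a site $t$ with $\ell(t)=i$ and $t_d=j$, define
$$u_t=\sigma_\theta(j),\qquad v_t=\sigma_\theta(i),\qquad c_t=\lfloor\theta i\rfloor-\lfloor\theta j\rfloor-\lfloor\theta(i-j)\rfloor,$$
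$$a_t=\lfloor qx_i\rfloor,\qquad b_t=\sigma_{x_i}(j),\qquad r_t=\lfloor qx_ij\rfloor-q\lfloor x_ij\rfloor .$$
Then $c_t\in\{0,1\}$ and $a_t,r_t\in D$. Rules (R1) and (R2) follow by substitution. Rule (R3) holds because $x_i=\theta$ at a mark.

If $i+1$ is not a mark, then $qx_i=x_{i+1}+a_t$, so
$$r_t=\lfloor x_{i+1}j\rfloor+a_tj-q\lfloor x_ij\rfloor.$$
Taking the difference in $j$ gives $r_{t+g}-r_t=b_{t+e_1}+a_t-qb_t$, which is (R4).

Since $\theta$ is rational, this configuration is periodic in both $i$ and $j$. The uniform measure on its finite orbit is ergodic and has $\mathbb Eu_0=\theta$. q.e.d.

**Proof of Proposition 2.3.2.** The first assertion was proved in the lemma. Let $w$ have period $p$. For a large integer $m$, put
$$\theta=q^{-m}\sum_{i\ge0}w_iq^{-i-1}.$$
This number is rational, and $0<\theta<q^{-m}$. Its base-$q$ digits $\theta_0,\theta_1,\dots$ consist of $m$ zeros followed by $w_0,w_1,\dots$. Because $w$ is nonconstant, no $q^i\theta$ is an integer.

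Consider first an ergodic minimizer. Almost surely, the averages
$$\bar b_t=\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}b_{t+jg}\in[0,1]$$
exist for all $t$. Recall that $a$ and $v$ are constant in the direction $g$. By (R3) and (4), and by summing (R4) in that direction,
$$\bar b_t=\theta\quad\text{if }v_t=1,\qquad\qquad \bar b_{t+e_1}=q\bar b_t-a_t\quad\text{if }v_{t+e_1}=0 .$$
Suppose that $\bar b_t=\{q^i\theta\}$ and $v_{t+e_1}=0$. The number $q\bar b_t$ is not an integer, and $q\bar b_t-a_t\in[0,1]$. This forces $a_t=\theta_i$ and $\bar b_{t+e_1}=\{q^{i+1}\theta\}$.

Now look along the line $\mathbb Ze_1$, and call the sites with $v=1$ marks. By induction, the letters $a$ from one mark up to the site before the next are $\theta_0,\theta_1,\dots$, with the possible exception of the last letter.

The process $(a_{ie_1},v_{ie_1})_{i\in\mathbb Z}$ is ergodic, since translations by the $g_j$ act trivially on $a$ and $v$. Its marks have frequency $\theta>0$. Fix a window length $k$. Of the windows starting in a given interval between marks, all but at most $m+k$ are successive windows of $w$. After discarding fewer than $p$ more, these form complete periods.

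The retained windows therefore have exactly the frequencies found in $w$, and the discarded windows have upper density at most $(m+k+p)\theta$. By the ergodic theorem, the law of $(a_{ie_1})_{0\le i<k}$ is within
$$(m+k+p)\,q^{-m}\tag{5}$$
in total variation of the corresponding law under $\rho_w$.

By Lemma 2.3.1, almost every ergodic component of a minimizer is a minimizer. So (5) holds for all minimizers. Finally, $a_t=a_{\ell(t)e_1}$, so each finite-dimensional marginal of $a$ is determined by one such window law. For fixed $k$, the bound (5) tends to zero as $m\to\infty$. q.e.d.

## 3 Optimality

The construction of §2 stores an arbitrary amount of information in a real number. A lower bound must therefore allow couplings of any size and precision. We handle them by counting sufficient statistics.

### 3.1 Statement of Result

**Theorem 3.1.1** *For each $d\ge1$ there is $c_d>0$ with the following property. For all $M\ge2$, $n\ge1$ and $0<\epsilon\le1/4$, there is $\mu\in\mathcal M_s(E)$ such that*
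$$\|f\nu-\mu\|_n>\epsilon$$
*whenever $|A|<M^{c_d\kappa}$, $f:A\to E$, $\Phi$ is a nearest-neighbor potential on $A$, and $\nu\in\mathcal G_s(\Phi)$.*

**Remark.** For large $n$ our $\mu$ is periodic, but the obstruction is stable. If $\epsilon\le1/8$, apply the theorem with $2\epsilon$. Every measure within $\epsilon$ of the resulting $\mu$ then needs at least $M^{c_d\kappa/2}$ states for accuracy $\epsilon$. These measures include Gibbs measures for summable potentials, which are dense [7, (16.40)].

### 3.2 Proof

The target is the random wallpaper of §1. A model that matches its windows of side $n$ must reproduce larger pieces of it, up to a small proportion of errors. We show that few lists of such pieces can be reproduced by small models.

Let $n_0$ be a sufficiently large constant depending only on $d$. For $n<n_0$, take $\mu$ to be iid uniform. Matching one site within $1/4$ requires
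$$|A|\ge3M/4\ge M^{1/2}\ge M^{\kappa/(2n_0^d)}.$$
From now on assume $n\ge n_0$, and set
$$k=\lfloor n/2\rfloor,\qquad m=\max\{n,\lfloor\kappa/640\rfloor\},\qquad Q=M^{k^d/16},\qquad c=3^{-d}/32,\qquad N=\lfloor M^{cm}\rfloor .$$
Then $k\ge n/3$, $n\le m\le n^d$ and $m\ge\kappa/1280$. Also $N^2\le Q$. It suffices to find a $\mu$ that no model with at most $N$ states approximates within $\epsilon$.

Let $P$ be the largest multiple of $m$ with $P^d\le Q^2$. If $n_0$ is large, then $m^d\le Q^2$ for every $M\geq2$, and so
$$2^{-d}Q^2\le P^d\le Q^2.\tag{6}$$
Let $\omega$ have iid uniform entries in $E$ on the torus $\mathbb T=(\mathbb Z/P\mathbb Z)^d$, and extend it periodically to $S$. Let $\mu_\omega$ be the law of a uniform translate of this fixed configuration. We identify a pattern on $s+\Lambda$ with its translate on $\Lambda$.

For $y\in E^{\Lambda_m}$, let $\mathcal B(y)$ be the set of patterns that differ from $y$ at no more than $m^d/32$ sites. With $H$ the binary entropy in bits, its cardinality satisfies
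$$V\le2^{H(1/32)m^d}M^{m^d/32}\le M^{m^d/4}.\tag{7}$$

Put $J=(P/m)^d$ and $I=\lceil J/2\rceil$. Call a list $(y^1,\dots,y^I)$ of patterns on $\Lambda_m$ *attainable* if there are an alphabet $A=\{1,\dots,N'\}$ with $N'\le N$, a map $f$, a potential $\Phi$ and boundary conditions $\eta^1,\dots,\eta^I$ such that
$$\sum_{x:\,f(x)\in\mathcal B(y^i)}\gamma_\Phi(x\mid\eta^i)\ge\frac1{4P^d}\qquad(1\le i\le I).\tag{8}$$

We need three lemmas.

**Lemma 3.2.1** *With probability at least $3/4$, the patterns $\omega_{s+\Lambda_k}$, $s\in\mathbb T$, are all distinct.*

**Lemma 3.2.2** *Suppose these patterns are distinct, and a model with at most $N$ states satisfies $\|f\nu-\mu_\omega\|_n\le\epsilon$. Then some coset of $m\mathbb T$ contains distinct points $s_1,\dots,s_I$ for which the list $(\omega_{s_i+\Lambda_m})_{i\le I}$ is attainable.*

**Lemma 3.2.3** *The number of attainable lists is at most*
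$$(3MP^d)^{(d+1)N^2}\,\big(4P^dVN^{2dm^{d-1}}\big)^I.$$

Assume the lemmas for the moment. Attainability does not depend on the order of the list. There are at most $m^d2^J\le m^d4^I$ ways to choose a coset and a set of $I$ points in it. For each choice the cubes are disjoint on $\mathbb T$, so the list is uniform among $M^{Im^d}$ possibilities. The probability that some choice gives an attainable list is therefore at most
$$m^d(3MP^d)^{(d+1)N^2}\Big[16\,P^d\,V\,N^{2dm^{d-1}}M^{-m^d}\Big]^I.\tag{9}$$

For $n_0$ large, (6), (7) and the choice of $c$ give
$$16\le M^{m^d/4},\qquad P^d\le M^{m^d/8},\qquad V\le M^{m^d/4},\qquad N^{2dm^{d-1}}\le M^{m^d/8}.$$
So the bracket in (9) is at most $M^{-m^d/4}$. Since $Im^d\ge P^d/2$ and $N^2\le Q$, the base-$M$ logarithm of (9) is at most
$$2\log_2Q+(d+1)\,Q\,(3+2\log_2Q)-2^{-d-3}Q^2.$$
We have $Q\ge2^{k^d/16}$. For $n_0$ large, this expression is thus at most $-2$, uniformly in $M$ and $\epsilon$, and (9) is at most $1/4$.

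By Lemma 3.2.1, some $\omega$ has distinct $k$-patterns and admits no such attainable list. By Lemma 3.2.2, $\mu_\omega$ is the required measure. This proves Theorem 3.1.1 with $c_d=\min\{c/1280,\,1/(2n_0^d)\}$. We now prove the lemmas.

**Proof of Lemma 3.2.1.** Fix $s\ne s'$. Equality of the two patterns imposes $k^d$ equations of the form $\omega_z=\omega_{z+s'-s}$, with distinct $z\in\mathbb T$. View these as directed edges. They lie on the disjoint cycles of translation by $s'-s$, and each cycle has length at least two. Deleting at most half of the edges leaves a forest. So the equations hold with probability at most $M^{-k^d/2}$.

A union bound gives $P^{2d}M^{-k^d/2}\le M^{-k^d/4}\le1/4$. q.e.d.

**Proof of Lemma 3.2.2.** Let $Y$ have law $f\nu$. By maximal coupling, we can construct a uniform $T\in\mathbb T$, jointly with $Y$, such that
$$\mathbb P(Y_{\Lambda_n}\ne\omega_{T+\Lambda_n})\le\epsilon.$$
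We claim that
$$\mathbb P\big(Y_{\Lambda_m}\in\mathcal B(\omega_{T+\Lambda_m})\big)\ge3/4.\tag{10}$$
This is immediate if $m=n$. Otherwise $m\le n/(640\epsilon)$, and we argue as follows.

Call $s\in S$ good if $Y_{s+\Lambda_n}$ occurs somewhere in $\omega$. By stationarity, each site is good with probability at least $1-\epsilon$. Suppose that $Y_{s+\Lambda_n}=\omega_{T+s+\Lambda_n}$, that $s'$ is good, and that $\|s-s'\|_\infty\le k$. The two windows overlap in a cube of side $k$, whose pattern determines its position in $\mathbb T$. Hence $Y_{s'+\Lambda_n}=\omega_{T+s'+\Lambda_n}$.

Any $t\in\Lambda_m$ can be reached from $0$ in at most $\lceil m/k\rceil$ such steps. A union bound along the path gives
$$\mathbb P(Y_t\ne\omega_{T+t})\le(m/k+2)\epsilon\le5m\epsilon/n\le1/128.$$
Markov's inequality, applied to the number of disagreements, proves (10).

Let $G$ be the set of $s\in\mathbb T$ for which $\mathbb P(Y_{\Lambda_m}\in\mathcal B(\omega_{s+\Lambda_m}))\ge1/(4P^d)$. Splitting (10) according to the value of $T$ gives
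$$3/4\le|G|/P^d+1/4 .$$
Thus $G$ contains at least half of $\mathbb T$, and so at least $I$ points of some coset of $m\mathbb T$. For each of these points, the probability defining $G$ is an average over boundary conditions of the left side of (8). Some boundary condition therefore satisfies (8). q.e.d.

**Proof of Lemma 3.2.3.** There are at most $M^{N+1}\le M^{(d+1)N^2}$ choices of $(A,f)$. For each, there are at most $N^{2dm^{d-1}I}$ choices of boundary conditions. Fix these choices, and for $\mathbf x=(x^1,\dots,x^I)$ put
$$W(\mathbf x)=\sup_\Phi\ \prod_{i=1}^I\gamma_\Phi(x^i\mid\eta^i).$$

By (1), the product depends on $\mathbf x$ only through certain counts, totaled over the $I$ cubes. These are the number of sites in each state, and the number of bonds with each direction and each pair of states. There are at most $(d+1)N^2$ counts, each between $0$ and $2Im^d\le2P^d$.

For every $\Phi$, the product is a probability distribution that is constant on each class of lists with given counts. On a class of size $K$ we therefore have $W\le1/K$. Each class contributes at most one to the sum of $W$, and so
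$$\sum_{\mathbf x}W(\mathbf x)\le(3P^d)^{(d+1)N^2}.\tag{11}$$

If $(y^1,\dots,y^I)$ is attainable with the fixed choices, multiplying the inequalities (8) gives
$$\sum_{\mathbf x:\ f(x^i)\in\mathcal B(y^i)\ \forall i}W(\mathbf x)\ge(4P^d)^{-I}.$$
Sum this over all such lists. Each $\mathbf x$ is counted at most $V^I$ times. By (11), the number of lists is at most $(4P^dV)^I(3P^d)^{(d+1)N^2}$. Multiplying by the number of choices completes the proof. q.e.d.
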